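\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title[Rounding Trials and Accuracy in Robust PCA]{The Sharp Trade-off between Rounding Trials\\ and Accuracy in Semidefinite Robust PCA}
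\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maximum mean absolute deviation rounding (MDR) finds a robust principal component of $n$ observations in $p$ dimensions by solving a semidefinite program and keeping the best of $K$ random hyperplane roundings. Its original analysis uses on the order of $1/\eps$ trials to reach the approximation ratio $\sqrt{2/\pi}-\eps$. This paper determines, up to absolute constants, what repetition achieves. For every nonzero data matrix and every exact solution of the program, a single trial reaches the ratio $\sqrt{2/\pi}+\eps$ with probability at least $\exp(-C(1+n\eps^2))$ whenever $0\le\eps\le cn^{-1/3}$. In particular, a bounded number of trials reaches $\sqrt{2/\pi}$ itself with any fixed confidence. Matching examples show that, once $K$ exceeds an absolute constant, the worst-case median ratio of MDR is
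\[
\sqrt{2/\pi}+\Theta\Bigl(1/p+\min\bigl\{\sqrt{(\log K)/n},\ n^{-1/3}\bigr\}\Bigr).
\]
\end{abstract}

\maketitle

\section{Introduction}

One way to protect principal component analysis (PCA) from outliers is to measure the spread of the data with absolute values in place of squares. The direction of largest spread then becomes hard to compute. McCoy and Tropp~\cite{MT} approximate it with an algorithm called \emph{maximum mean absolute deviation rounding} (MDR), which solves a semidefinite program (SDP) once and rounds the solution at random $K$ times.

A rounding trial costs far less than the SDP, so it is natural to ask what additional trials achieve. The analysis in~\cite{MT} gives an approximation ratio that increases to $\sqrt{2/\pi}$ as $K\to\infty$, with a deficit of order $1/K$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm guarantees a larger constant~\cite{BRS}. These facts do not tell us whether the deficit is real, or how far repetition carries the algorithm on a data set of a given size.

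We answer both questions. The deficit disappears after a bounded number of trials. Further trials produce a surplus, and we find its worst-case order for all $n$, $p$, and $K$ beyond that bounded number. The algorithm itself is left unchanged.

\subsection{The Rounding Scheme}

Let $\bs X$ be a nonzero $n\times p$ matrix whose rows $\bs x_i$ are the observations. The goal is a unit vector $\bs v$ for which $\norm{\bs X\bs v}_1$ is close to $\norm{\bs X}_{2\to1}=\max_{\norm{\bs u}_2=1}\norm{\bs X\bs u}_1$. MDR begins with the relaxation
\begin{equation}\label{eq:sdp}
\alpha^2=\max\bigl\{\trace(\bs X\bs X^*\bs Z):\ \bs Z\succcurlyeq\mathbf 0,\ [\bs Z]_{ii}=1\text{ for all }i\bigr\},
\end{equation}
whose value satisfies $\alpha\ge\norm{\bs X}_{2\to1}$. Throughout the paper, $\bs Z=\bs R\bs R^*$ is an exact maximizer. A \emph{trial} draws a standard normal vector $\bs g$ and forms
\begin{equation}\label{eq:trial}
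\bs y=\sgn(\bs R\bs g),\qquad \bs v=\bs X^*\bs y/\norm{\bs X^*\bs y}_2.
\end{equation}
The output $\bs v_{\mathrm{MDR}}$ has the largest value of $\norm{\bs X\bs v}_1$ among $K$ independent trials. We abbreviate
\[
\kappa=\sqrt{2/\pi}.
\]
McCoy and Tropp prove that $\norm{\bs X\bs v_{\mathrm{MDR}}}_1>\theta\kappa\alpha$ fails with probability at most $\mathrm e^{-2K(1-\theta^2)/\pi}$ for $0\le\theta<1$. This bound becomes trivial as $\theta\to1$.

\subsection{A Gaussian Lower Bound for One Trial}

Our main result, Theorem~\ref{thm:main}, implies that a single trial obeys
\begin{equation}\label{eq:intro}
\Prob\bigl\{\norm{\bs X\bs v}_1\ge(\kappa+\eps)\alpha\bigr\}\ge \mathrm e^{-C(1+n\eps^2)}
\qquad\text{for }0\le\eps\le cn^{-1/3}.
\end{equation}
The choice $\eps=0$ shows that $O(\log(1/\beta))$ trials deliver the ratio $\kappa$ with failure probability $\beta\le 1/2$. For larger $\eps$, the right-hand side has the form of the tail of an average of $n$ independent variables. No independence is available, however: the correlations among the signs in~\eqref{eq:trial} are dictated by the data.

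\subsection{Data That Resist Repetition}

Theorem~\ref{thm:example} shows that~\eqref{eq:intro} is sharp. For some data, the probability is at most $\mathrm e^{-cn\eps^2}$ whenever $\eps\ge C(1/p+n^{-1/2})$. For other data, it is zero whenever $\eps\ge C(1/p+n^{-1/3})$. Both statements persist when the output is compared with the true optimum $\norm{\bs X}_{2\to1}$ in place of $\alpha$. The examples also limit the benefit of following each trial with steps of sign ascent. Corollary~\ref{cor:tradeoff} combines the two theorems into the formula in the abstract.

Our constants are absolute, but those in~\eqref{eq:intro} are very poor. The results identify orders of magnitude and do not recommend a numerical value of $K$.

\subsection{Road map}

Section~\ref{sec:lower} develops the guarantee for one trial, and Section~\ref{sec:upper} constructs the examples. Section~\ref{sec:prev} relates the results and methods to the literature. The appendix proves the tail inequality on which the guarantee rests.

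\subsection{Notation}

All scalars are real. The letters $c$ and $C$ denote positive absolute constants that may change between appearances. We write $\bs A^*$ for the adjoint, $\norm{\bs A}$ for the spectral norm, and $\fro{\bs A}$ for the Euclidean norm of the entries of a matrix or tensor. The semidefinite order is $\preccurlyeq$, and $\sgn(0)=0$. For a random variable, $\norm{\xi}_{L_s}=(\E|\xi|^s)^{1/s}$. We use Gaussian hypercontractivity in the following form~\cite[Chs.~9 and~11]{OD}: a polynomial $P$ of degree at most $k$ in independent standard normal variables satisfies
\begin{equation}\label{eq:hyper}
\norm{P}_{L_4}\le3^{k/2}\norm{P}_{L_2}.
\end{equation}

\section{The Success Probability of One Trial}\label{sec:lower}

The guarantee already holds for the sign vector $\bs y$.

\begin{theorem}\label{thm:main}
Let $\bs X$ be a nonzero $n\times p$ matrix, and let $\bs R\bs R^*$ be any maximizer of~\eqref{eq:sdp}. For each $t\in[1,n^{1/3}]$, the trial~\eqref{eq:trial} satisfies
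\[
\norm{\bs X\bs v}_1\ge\norm{\bs X^*\bs y}_2\ge\Bigl(\kappa+\frac cp+c\sqrt{\frac tn}\Bigr)\alpha
\]
with probability at least $\mathrm e^{-Ct}$.
\end{theorem}

Since $\norm{\bs X^*\bs y}_2^2=\bs y^*\bs X\bs X^*\bs y$, the theorem also applies to Nesterov's rounding~\cite{Nes} for an arbitrary positive-semidefinite quadratic form on $\{\pm1\}^n$.

\subsection{Reduction to a Gaussian Average}

Let $\bs r_1,\dots,\bs r_n$ be unit vectors in a Euclidean space $\HH$, and let $\mu_1,\dots,\mu_n$ be nonnegative weights with sum one. Define
\begin{equation}\label{eq:Phi}
\varphi(s)=|s|-\frac\kappa2(1+s^2),\qquad
\Phi(\bs g)=\sum_i\mu_i\varphi(\ip{\bs r_i,\bs g}),\qquad
m_j=\sum_{i,l}\mu_i\mu_l\ip{\bs r_i,\bs r_l}^j.
\end{equation}
We also write $\bs\Sigma=\sum_i\mu_i\bs r_i\bs r_i^*$. Note that $\Phi\le1$, that $m_2\ge m_4\ge m_6\ge\cdots$, and that $\trace(\bs\Sigma^2)=m_2\le\sqrt{m_4}$.

\begin{lemma}\label{lem:reduce}
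Let $\bs r_i$ be the rows of $\bs R$, where $\bs R\bs R^*$ maximizes~\eqref{eq:sdp}. There are weights $\mu_i$ for which $\sqrt{m_4}\ge1/p$ and
\[
\norm{\bs X\bs v}_1\ge\norm{\bs X^*\bs y}_2\ge\bigl(\kappa+\tfrac\kappa2\Phi(\bs g)\bigr)\alpha
\qquad\text{whenever }\Phi(\bs g)>0.
\]
\end{lemma}

\begin{proof}
Set $\bs W=\bs X^*\bs R/\alpha$, so that $\fro{\bs W}=1$. If $\bs R'$ has the same shape as $\bs R$ and has unit rows $\bs r_i'$, then
\[
\sum_i\ip{\bs W^*\bs x_i,\bs r_i'}=\ip{\bs W,\bs X^*\bs R'}\le\fro{\bs X^*\bs R'}\le\alpha,
\]
with equality at $\bs R'=\bs R$. Hence $\bs W^*\bs x_i=\alpha\mu_i\bs r_i$ for nonnegative numbers $\mu_i$ with sum one. It follows that $\bs W^*\bs W=\bs W^*\bs X^*\bs R/\alpha=\bs\Sigma$. This matrix has trace one and rank at most $p$, so $\sqrt{m_4}\ge m_2\ge1/p$.

Put $a_1=\sum_i\mu_i|\ip{\bs r_i,\bs g}|$ and $a_2=(\sum_i\mu_i\ip{\bs r_i,\bs g}^2)^{1/2}$. Then $\ip{\bs X^*\bs y,\bs W\bs g}=\alpha a_1$ and $\norm{\bs W\bs g}_2=a_2$. In particular, $\bs v$ is almost surely well defined, and
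\[
\norm{\bs X\bs v}_1\ge\ip{\bs y,\bs X\bs v}=\norm{\bs X^*\bs y}_2\ge\alpha a_1/a_2.
\]
Now $a_2\ge a_1=\Phi+\kappa(1+a_2^2)/2$. When $\Phi>0$, this relation gives both $0<a_2<2/\kappa$ and $a_1\ge\Phi+\kappa a_2$. Therefore $a_1/a_2\ge\kappa+\kappa\Phi/2$.
\end{proof}

\subsection{A Bounded Number of Trials}

The quadratic in~\eqref{eq:Phi} removes the Hermite components of $|s|$ of degrees zero and two. The component of degree four then carries a fixed share of the variance of $\Phi$, whatever the vectors may be.

\begin{proposition}\label{prop:const}
For all unit vectors and weights, $\norm{\Phi(\bs g)}_{L_2}\le\sqrt{m_4}$ and $\Prob\{\Phi(\bs g)\ge c\sqrt{m_4}\}\ge c$.
\end{proposition}

\begin{proof}
Let $\widehat\varphi_j$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. The absolute moments of orders $1,3,5$ of a standard normal variable are $\kappa,2\kappa,8\kappa$. Since $\varphi$ is even, we find that $\widehat\varphi_j=0$ unless $j\ge4$ is even, that $\widehat\varphi_4^{\,2}=\kappa^2/24$, and that $\sum_j\widehat\varphi_j^{\,2}\le1$. The component $\Phi_j$ of $\Phi$ of degree $j$ has second moment $\widehat\varphi_j^{\,2}m_j$. Thus $\E\Phi=0$ and $\E\Phi^2\le m_4$.

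By H\"older's inequality and~\eqref{eq:hyper},
\[
\norm{\Phi_4}_{L_2}^2=\E[\Phi\Phi_4]\le9\norm{\Phi}_{L_{4/3}}\norm{\Phi_4}_{L_2}.
\]
Consequently $\norm{\Phi}_{L_1}\norm{\Phi}_{L_2}\ge\norm{\Phi}_{L_{4/3}}^2\ge cm_4$. The positive part of $\Phi$ therefore satisfies $\E\Phi_+=\frac12\norm{\Phi}_{L_1}\ge c\sqrt{m_4}$. Finish with the Paley--Zygmund inequality $\Prob\{\Phi_+\ge\frac12\E\Phi_+\}\ge(\E\Phi_+)^2/(4\E\Phi_+^2)$.
\end{proof}

Because $m_4\ge\sum_i\mu_i^2\ge1/n$, this short argument already settles the case $t=1$ of Theorem~\ref{thm:main}.

\subsection{Larger Deviations}

The variance of $\Phi$ can be of order $1/n$, so larger values of $t$ require information many standard deviations above the mean.

\begin{theorem}\label{thm:tail}
For all unit vectors $\bs r_1,\dots,\bs r_n$, all weights, and all $t\in[1,n^{1/3}]$,
\[
\Prob\bigl\{\Phi(\bs g)\ge c\sqrt{t/n}\bigr\}\ge\mathrm e^{-Ct}.
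\]
\end{theorem}

The proof appears in the appendix. It writes $\bs g$ as a normalized sum of at most $64$ independent normal vectors and shifts the last of them by a multilinear function of the others. The shift has squared length $O(t)$, and it raises the mean of $\Phi$ by a multiple of $\sqrt{t/n}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the weights from Lemma~\ref{lem:reduce}. Apply Proposition~\ref{prop:const} if $1/p\ge\sqrt{t/n}$, and Theorem~\ref{thm:tail} otherwise. In either case, $\Phi\ge c(1/p+\sqrt{t/n})$ with probability at least $\mathrm e^{-Ct}$. The lemma converts this event into the stated inequality.
\end{proof}

\section{Data That Resist Repetition}\label{sec:upper}

One may try to improve a trial with Kwak's sign iteration~\cite{Kwak}:
\begin{equation}\label{eq:ascent}
\bs v_1=\bs v,\qquad \bs v_{j+1}=\frac{\bs X^*\sgn(\bs X\bs v_j)}{\norm{\bs X^*\sgn(\bs X\bs v_j)}_2}.
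\end{equation}
Our examples allow for this refinement. MDR corresponds to $J=1$ below.

\begin{theorem}\label{thm:example}
Let $n$, $p$, and $J$ be positive integers.
\begin{enumerate}
\item[(a)] There is a nonzero $n\times p$ matrix $\bs X$ such that, for every maximizer of~\eqref{eq:sdp} and every $t\ge1$,
\[
\Prob\Bigl\{\norm{\bs X\bs v_J}_1>\Bigl(\kappa+\frac Cp+C\sqrt{\frac{J+t}n}\Bigr)\norm{\bs X}_{2\to1}\Bigr\}\le\mathrm e^{-t}.
\]
\item[(b)] There is a nonzero $n\times p$ matrix $\bs X$ such that, for every maximizer of~\eqref{eq:sdp}, almost surely
\[
\sup_j\norm{\bs X\bs v_j}_1\le\bigl(\kappa+C/p+Cn^{-1/3}\bigr)\norm{\bs X}_{2\to1}.
\]
\end{enumerate}
\end{theorem}

\subsection{The Construction}

Fix integers $d\ge3$ and $L\ge d+1$, and put $N=dL$. Stack independent, uniformly random rotations $\bs O_1,\dots,\bs O_L\in\mathrm{SO}(d)$ into an $N\times d$ matrix $\bs O$. Define
\begin{equation}\label{eq:X}
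\bs X=\begin{bmatrix}\bs O&\omega\mathbf 1\\-\bs O&\omega\mathbf 1\end{bmatrix},\qquad
\omega=\frac{1-1/d}{\sqrt d},\qquad
F(\bs u)=\frac{\norm{\bs O\bs u}_1}{L\sqrt d}.
\end{equation}
The last coordinate is a nearly optimal direction, but the SDP ignores it.

\begin{lemma}\label{lem:unique}
For almost every $\bs O$, we have $\alpha=2L\sqrt d$ and $\norm{\bs X}_{2\to1}\ge(1-1/d)\alpha$. The only maximizer of~\eqref{eq:sdp} is $\bs X_0\bs X_0^*$, where $\bs X_0$ consists of the first $d$ columns of $\bs X$.
\end{lemma}

\begin{proof}
The matrix $\bs X^*\bs X$ is diagonal. Its first $d$ entries equal $2L$, and its last entry is smaller. A feasible $\bs Z$ has trace $2N$, so its value is at most $4LN$, with equality exactly when $\bs Z=\bs X_0\bs A\bs X_0^*$ for some symmetric $\bs A$. The choice $\bs A=\Id$ is feasible. This identifies $\alpha$, and $\norm{\bs X\bs e_{d+1}}_1=2N\omega=(1-1/d)\alpha$.

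The diagonal constraints force $\bs A=\Id$ if the matrices $\bs o\bs o^*$, over the rows $\bs o$ of $\bs O$, span the symmetric matrices. Failure to span is the vanishing of a Gram determinant, which is an analytic function on the connected manifold $\mathrm{SO}(d)^L$. It is therefore a null event as soon as one configuration spans. Take the standard basis and, for each residue $s$ modulo $d$, the basis formed by the vectors $(\bs e_i\pm\bs e_j)/\sqrt2$ with $i<j$ and $i+j\equiv s$, along with the vectors $\bs e_i$ with $2i\equiv s$. These $d+1$ bases span, and signs can be adjusted to make each determinant one.
\end{proof}

It follows that a trial has the same law as one step of~\eqref{eq:ascent} from $\bs v_0=(\bs u,0)$, where $\bs u$ is uniform on the unit sphere of $\R^d$. Since $\sgn$ is odd, every iterate has last coordinate zero. We regard the iterates as vectors in $\R^d$, so that $\norm{\bs X\bs v_j}_1=\alpha F(\bs v_j)$. Appending zero rows and columns to $\bs X$ does not alter the law of these values.

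\subsection{Fluctuations of the Objective}

Write $\norm{\cdot}_{\psi_2}$ for the subgaussian norm. We need three standard facts~\cite[Thm.~5.1.4, Prop.~2.6.1, Thm.~8.1.6]{Ver}. A centered $1$-Lipschitz function on the unit sphere of $\R^d$ has subgaussian norm at most $C/\sqrt d$. Independent centered variables obey $\norm{\sum\xi_l}_{\psi_2}^2\le C\sum\norm{\xi_l}_{\psi_2}^2$. Finally, if a process on a subset of a ball of radius $\vartheta$ in $\R^d$ has increments $\norm{\xi_{\bs u}-\xi_{\bs v}}_{\psi_2}\le\tau\norm{\bs u-\bs v}_2$, then Dudley's inequality bounds its oscillation by $C\tau\vartheta\sqrt{d+s}$ with probability at least $1-2\mathrm e^{-s}$.

\begin{lemma}\label{lem:process}
Fix a unit vector $\bs u\in\R^d$ and numbers $s,\vartheta>0$. Then $\kappa\le\E F(\bs u)\le\kappa+1/d$, and each of the following holds with probability at least $1-2\mathrm e^{-s}$:
\begin{gather}
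|F(\bs u)-\E F(\bs u)|\le C_0\sqrt{s/N},\label{eq:point}\\
F(\bs v)-F(\bs u)\le C_0\vartheta\sqrt{(d+s)/N}\quad\text{for all unit $\bs v$ with }\norm{\bs v-\bs u}_2\le\vartheta.\label{eq:cap}
\end{gather}
Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
For a standard normal $\bs g\in\R^d$, we have $\E F(\bs u)=\kappa\sqrt d/\E\norm{\bs g}_2$ and $\sqrt{d-1}\le\E\norm{\bs g}_2\le\sqrt d$. The function $\norm{\cdot}_1/\sqrt d$ is $1$-Lipschitz, so averaging over the $L$ rotations gives~\eqref{eq:point}.

For the increments, we use an argument of Schechtman~\cite{Sch}. Write two unit vectors as $\bs a\pm\bs b$ with $\bs a\perp\bs b$. The increment vanishes if $\bs a=\mathbf 0$. Otherwise, given $\bs O_l\bs a$, the vector $\bs O_l\bs b$ is uniform on a sphere of radius $\norm{\bs b}_2$ in a space of dimension $d-1$. The quantity
\[
\bigl(\norm{\bs O_l\bs a+\bs O_l\bs b}_1-\norm{\bs O_l\bs a-\bs O_l\bs b}_1\bigr)/\sqrt d
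\]
is an odd, $2$-Lipschitz function of $\bs O_l\bs b$. Hence it is centered, with subgaussian norm at most $C\norm{\bs b}_2/\sqrt d$. Average over $l$, and apply Dudley's inequality with $\tau=C/\sqrt N$.
\end{proof}

\subsection{Analysis of the Examples}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $d=\min\{p-1,\lfloor\sqrt{n/(4J)}\rfloor\}$ for (a) and $d=\min\{p-1,\lfloor n^{1/3}\rfloor\}$ for (b). We may assume that $d$ exceeds a large absolute constant, because otherwise the stated ratios exceed one for a suitable $C$. Set $L=\lfloor n/(2d)\rfloor$, so that $L\ge d+1$ and $n/4\le N\le n/2$. Pad~\eqref{eq:X} with zeros to size $n\times p$. Since $F\le1$ on the sphere, Lemma~\ref{lem:unique} gives
\begin{equation}\label{eq:true}
\norm{\bs X\bs v_j}_1/\norm{\bs X}_{2\to1}\le F(\bs v_j)+2/d.
\end{equation}
For (b), apply Lemma~\ref{lem:process} with $s=d$ and $\vartheta=2$. With positive probability, $F\le\kappa+1/d+C\sqrt{d/N}$ on the whole sphere, and the claim follows.

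For (a), fix the starting point $\bs v_0=\bs u$ and a number $t>0$. We claim that, with probability at least $1-6\mathrm e^{-t}$ over $\bs O$,
\begin{equation}\label{eq:claim}
F(\bs v_J)\le\kappa+1/d+C_1Jd/N+C_1\sqrt{t/N}
\end{equation}
for an absolute constant $C_1$. When $t\ge d$, use Lemma~\ref{lem:process} with $s=t$ and $\vartheta=2$.

When $t<d$, impose~\eqref{eq:point} with $s=t$. Also impose~\eqref{eq:cap} with $\vartheta_k=2^kJ\sqrt{d/N}$ and $s_k=(k+1)d$ for every $k\ge0$. The total failure probability is at most $2\mathrm e^{-t}+4\mathrm e^{-d}\le 6\mathrm e^{-t}$. As $t/N\le1/L$ is small, we have $F(\bs u)\ge1/2$.

Let $\bs w_j=\bs O^*\sgn(\bs O\bs v_j)/(L\sqrt d)$. Then $F(\bs v_j)=\ip{\bs w_j,\bs v_j}\le\norm{\bs w_j}_2=\ip{\bs w_j,\bs v_{j+1}}\le F(\bs v_{j+1})$, so
\[
F(\bs v_{j+1})-F(\bs v_j)\ge\ip{\bs w_j,\bs v_{j+1}-\bs v_j}
=\tfrac12\norm{\bs w_j}_2\norm{\bs v_{j+1}-\bs v_j}_2^2\ge\tfrac14\norm{\bs v_{j+1}-\bs v_j}_2^2.
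\]
Let $k\ge0$ be the least index with $\norm{\bs v_J-\bs u}_2\le\vartheta_k$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain
\[
\frac{\norm{\bs v_J-\bs u}_2^2}{4J}\le F(\bs v_J)-F(\bs u)\le C_0\vartheta_k\sqrt{(k+2)d/N}.
\]
If $k\ge1$, the left side exceeds $\vartheta_k^2/(16J)$, which forces $2^k\le16C_0\sqrt{k+2}$. Thus $k$ is bounded by an absolute constant, and $F(\bs v_J)-F(\bs u)\le CJd/N$. This proves~\eqref{eq:claim}.

It remains to choose one matrix for all $t$. Let $\xi$ be the least $t\ge0$ for which~\eqref{eq:claim} holds. Integrating the tail bound gives $\E\,\mathrm e^{\xi/2}\le7$, where both $\bs O$ and $\bs u$ are random. Choose $\bs O$ so that Lemma~\ref{lem:unique} applies and $\E_{\bs u}\mathrm e^{\xi/2}\le7$. By Markov's inequality, $\Prob_{\bs u}\{\xi>6t\}\le\mathrm e^{-t}$ for every $t\ge1$. Since $1/d+Jd/N\le C(1/p+\sqrt{J/n})$, the result follows from~\eqref{eq:true}.
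\end{proof}

\subsection{The Trade-off}

Let $\rho(n,p,K)$ be the infimum, over nonzero $n\times p$ matrices and maximizers of~\eqref{eq:sdp}, of the median of $\norm{\bs X\bs v_{\mathrm{MDR}}}_1/\norm{\bs X}_{2\to1}$ with $K$ trials.

\begin{corollary}\label{cor:tradeoff}
There is an absolute constant $K_0$ such that, for all $n$, all $p$, and all $K\ge K_0$,
\[
c\le\frac{\rho(n,p,K)-\kappa}{1/p+\min\{\sqrt{(\log K)/n},\,n^{-1/3}\}}\le C.
\]
Moreover, suppose we require the ratio $\kappa+\eps$ with failure probability at most $\beta\in(0,1)$. If $0\le\eps\le cn^{-1/3}$, then $K\ge\mathrm e^{C(1+n\eps^2)}\log(1/\beta)$ trials suffice for every nonzero matrix. If $\eps\ge C(1/p+n^{-1/2})$, then some matrix requires $K\ge\frac12\mathrm e^{cn\eps^2}\log(1/\beta)$. These statements also hold when ratios are measured against $\alpha$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, all $K$ trials miss the level associated with $t$ with probability at most $\exp(-K\mathrm e^{-Ct})$. The choice $t=\min\{n^{1/3},(\log K)/C\}$ gives the lower bound on $\rho$. The choice $t=\max\{1,n\eps^2/c^2\}$ gives the sufficient number of trials.

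For the upper bound on $\rho$, use either part (b) of Theorem~\ref{thm:example}, or part (a) with $J=1$, $t=\log(4K)$, and a union bound. For the necessary number of trials, use part (a) with $J=1$ and $t=cn\eps^2\ge1$. All trials then fail with probability at least $(1-\mathrm e^{-t})^K\ge\exp(-2K\mathrm e^{-t})$. The last sentence follows from $\alpha\ge\norm{\bs X}_{2\to1}$.
\end{proof}

For instance, when $p\ge\sqrt n$, a budget of $n^{10}$ trials yields a worst-case surplus of order $\sqrt{(\log n)/n}$. The surplus stops growing, up to constants, only after $\exp(\Theta(n^{1/3}))$ trials. We do not know whether the dependence on $J$ in Theorem~\ref{thm:example}(a) is sharp.

\section{Previous Work}\label{sec:prev}

This section reviews the closest approximation guarantees and then the sources of our techniques.

\subsection{The Constant $\sqrt{2/\pi}$}

The guarantee for MDR in~\cite{MT} combines Nesterov's bound $\E\norm{\bs X^*\bs y}_2^2\ge(2/\pi)\alpha^2$~\cite{Nes} with the fact that the objective is bounded above. The constant is that of the little Grothendieck inequality, and it is asymptotically tight for the relaxation; see Alon and Naor~\cite{AN}. Bri\"et, Regev, and Saket~\cite{BRS} prove the matching $\mathsf{NP}$-hardness. Naor, Regev, and Vidick~\cite{NRV} treat several components at once, a problem we do not consider.

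\subsection{Improvements in Finite Dimensions}

For positive-semidefinite quadratic forms in $n$ signs, Bri\"et, de~Oliveira Filho, and Vallentin~\cite{BOV} raise the expected ratio of hyperplane rounding to $2/\pi+\Theta(1/n)$. The closest work is that of Frostig and Wang~\cite{FW}. They obtain $2/\pi+\Theta(n^{-1/2})$ by rounding a solution of low rank, and they give instances with integrality ratio $2/\pi+\widetilde O(n^{-1/3})$. Thus a surplus of order $1/p+n^{-1/2}$ was available in expectation for a suitable solution of the SDP. Theorem~\ref{thm:example}(b) is a variant of these random integrality-gap instances.

An expectation bound does not, by itself, give a constant probability of reaching the mean, and it guarantees nothing above the mean. Theorem~\ref{thm:main} supplies both kinds of information for every maximizer. Its endpoint $t=n^{1/3}$ also shows that the exponent in the integrality gap of~\cite{FW} is optimal. We are not aware of an earlier sharp bound on the probability that this rounding exceeds Nesterov's ratio by a prescribed amount.

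\subsection{Antecedents for the Proofs}

Fourth moments are a familiar way to show that a random solution exceeds its mean; see Alon, Gutin, and Krivelevich~\cite{AGK} and, for SDP rounding, He, Luo, Nie, and Zhang~\cite{HLNZ}. Lower bounds for the tails of low-degree polynomials appear in the work of Dinur, Friedgut, Kindler, and O'Donnell~\cite{DFKO} and of Lata{\l}a~\cite{Lat}. They do not apply directly to $\Phi$, which is not a polynomial.

The idea of drawing all but one block of variables at random, and steering the last block, is used by Khot and Naor~\cite{KN} for cubic forms. Perturbations of hyperplane rounding that weigh a linear gain against a quadratic loss are used for bounded-degree Max-Cut by Buhai et~al.~\cite{Buh}. In our argument, the perturbation serves only as a change of measure, as in the classical proof of Cram\'er's lower bound.

The ascent inequality in Section~\ref{sec:upper} is standard for generalized power methods~\cite{JNRS}. Karloff~\cite{Kar} gave Max-Cut instances on which rounding performs poorly although the relaxation is tight. The last column of~\eqref{eq:X} serves the same purpose.

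\appendix

\section{Proof of Theorem~\ref{thm:tail}}

We first record two facts about tensors. Next, we build a tensor that correlates with the vectors $\bs r_i$ and has small flattenings. That tensor defines the change of measure, from which the theorem follows. Throughout, we discard indices with $\mu_i=0$ and write
\[
\delta=n^{-1/3}.
\]

\subsection{Flattenings}

We call the factors of $\HH^{\otimes\ell}$ \emph{slots}. Square brackets denote contraction; for example, $\bs Y[\bs a,\cdot,\bs b]$ is a vector when $\bs Y$ has three slots. Given a set $A$ of slots, arrange $\bs Y$ as a matrix with rows indexed by the slots in $A$, and let $\bs\Gamma_A(\bs Y)$ be this matrix times its adjoint. Then $\bs\Gamma_\emptyset(\bs Y)=\fro{\bs Y}^2$ and $\fro{\bs\Gamma_A(\bs Y)}=\fro{\bs\Gamma_{A^c}(\bs Y)}$.

\begin{lemma}\label{lem:contract}
Let $\bs Y'$ be obtained by contracting the slots of $\bs Y$ in a set $D$ with independent standard normal vectors. If $A$ is disjoint from $D$, then $\E\bs\Gamma_A(\bs Y')=\bs\Gamma_A(\bs Y)$ and
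\[
\E\fro{\bs\Gamma_A(\bs Y')-\bs\Gamma_A(\bs Y)}^2\le\sum_{\emptyset\ne B\subset D}2^{|B|}\fro{\bs\Gamma_{A\cup B}(\bs Y)}^2.
\]
\end{lemma}

\begin{proof}
The matrix $\bs\Gamma_A(\bs Y')$ is linear in each $\bs g_j\bs g_j^*=\Id+(\bs g_j\bs g_j^*-\Id)$. Expansion gives mutually orthogonal random terms indexed by $B\subset D$, and the term for $B=\emptyset$ is $\bs\Gamma_A(\bs Y)$. Each entry of the term for $B$ is the inner product of the corresponding block of $\bs\Gamma_{A\cup B}(\bs Y)$ with $\bigotimes_{j\in B}(\bs g_j\bs g_j^*-\Id)$. The covariance operator of $\bs g\bs g^*-\Id$ is $\bs A\mapsto\bs A+\bs A^*$, so that of the tensor product has norm at most $2^{|B|}$.
\end{proof}

A symmetric operator $\bs S$ on $\HH^{\otimes q}$ is a tensor with $q$ left slots and $q$ right slots. For $A,B\subset\{1,\dots,q\}$, let $\bs\Gamma_{A,B}(\bs S)$ correspond to the left slots in $A$ together with the right slots in $B$. Put $\NN_{\bs S}(A,B)=\fro{\bs\Gamma_{A,B}(\bs S)}^2$, and observe that
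\begin{equation}\label{eq:sym}
\NN_{\bs S}(A,B)=\NN_{\bs S}(B,A)=\NN_{\bs S}(A^c,B^c).
\end{equation}
The next lemma lets us truncate the spectrum of an operator while keeping control of its other flattenings.

\begin{lemma}\label{lem:mono}
If $\mathbf 0\preccurlyeq\bs S\preccurlyeq\bs T$, then $\NN_{\bs S}(A,B)^2\le\NN_{\bs T}(A,A)\,\NN_{\bs T}(B,B)$.
\end{lemma}

\begin{proof}
Let $\bs F_A$ be the symmetric involution of $\HH^{\otimes q}\otimes\HH^{\otimes q}$ that exchanges the two copies of each slot in $A$. Set $\bs P=\bs S\otimes\bs S$ and $\bs P'=\bs T\otimes\bs T$. Splitting left indices along $A,A^c$ and right indices along $B,B^c$, we have
\[
\NN_{\bs S}(A,B)=\sum S_{ii',jj'}\,S_{kk',ll'}\,S_{ki',lj'}\,S_{ik',jl'}=\trace(\bs P\bs F_A\bs P\bs F_B).
\]
This is the inner product of $\bs P^{1/2}\bs F_A\bs P^{1/2}$ and $\bs P^{1/2}\bs F_B\bs P^{1/2}$. Hence $\NN_{\bs S}(A,B)^2\le\NN_{\bs S}(A,A)\NN_{\bs S}(B,B)$. Since $\mathbf 0\preccurlyeq\bs P\preccurlyeq\bs P'$ and $\mathbf 0\preccurlyeq\bs F_A\bs P\bs F_A\preccurlyeq\bs F_A\bs P'\bs F_A$, we also have $\NN_{\bs S}(A,A)\le\NN_{\bs T}(A,A)$, and likewise for $B$.
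\end{proof}

\subsection{A Test Tensor}

Let $\HH_0$ be the span of the eigenvectors of $\bs\Sigma$ with eigenvalue at most $\delta$.

\begin{lemma}\label{lem:tensor}
Assume that $m_4\le\delta^2/64$. There exist $q\in\{4,8,16,32\}$, a number $\Lambda\ge1$, and a positive-semidefinite operator $\bs S$ on $\HH^{\otimes q}$ with range in $\HH_0^{\otimes q}$ that have the following properties.
\begin{enumerate}
\item[(i)] $\sum_i\mu_i\ip{\bs r_i^{\otimes q},\bs S\bs r_i^{\otimes q}}\ge c\delta$.
\item[(ii)] $\fro{\bs S}^2\le1/\delta$ and $\bs\Gamma_{\{1\},\emptyset}(\bs S)\preccurlyeq\Id$.
\item[(iii)] $\sum_i\mu_i\ip{\bs r_i^{\otimes(q-1)},\bs\Gamma_{\{2,\dots,q\},\emptyset}(\bs S)\,\bs r_i^{\otimes(q-1)}}\le\delta/\Lambda$.
\item[(iv)] $\NN_{\bs S}(A,B)\le1$ whenever $2\le|A|\le q-2$.
\item[(v)] $\NN_{\bs S}(\{1\},B)\le\Lambda$ whenever $B\ne\emptyset$.
\item[(vi)] $\NN_{\bs S}(A,B)\le1/\delta$ whenever $0<|A|+|B|<2q$.
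\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Selecting the indices.} Let $\bs z_i$ be the projection of $\bs r_i$ onto $\HH_0$. For even $j$, put $D_j(i)=\sum_l\mu_l\ip{\bs z_i,\bs z_l}^j$. This quantity decreases with $j$, and
\begin{equation}\label{eq:proj}
\sum_i\mu_iD_j(i)=\Bigl\lVert\sum_i\mu_i\bs z_i^{\otimes j}\Bigr\rVert_{\mathrm F}^2\le\Bigl\lVert\sum_i\mu_i\bs r_i^{\otimes j}\Bigr\rVert_{\mathrm F}^2=m_j.
\end{equation}
The sum $\sum_i\mu_i\norm{\bs r_i-\bs z_i}_2^2$ equals the sum of the eigenvalues of $\bs\Sigma$ above $\delta$, which is at most $m_2/\delta\le1/8$. By Markov's inequality, the indices with $\norm{\bs z_i}_2^2\ge1/2$ and $D_4(i)\le\delta^2$ have total weight at least $1/2$.

Set $b_j=\delta^{3-4/j}$, so that $b_4=\delta^2$. Sort these indices into four classes according to the first $j\in\{8,16,32\}$ with $D_j(i)>b_j$, or the absence of such a $j$. Some class $I$ has weight at least $1/8$.
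\begin{itemize}
\item \emph{Case 1.} The class has a first violation at $j$. Set $q=j/2$ and $\theta=b_q$.
\item \emph{Case 2.} The class has no violation. Set $q=32$ and $\theta=\delta^3=1/n$.
\end{itemize}
In both cases, $D_q(i)\le b_q$ for $i\in I$. Define
\[
\bs T=\sum_{i\in I}\mu_i\,\bs z_i^{\otimes q}(\bs z_i^{\otimes q})^*,\qquad
\lambda=(\theta\delta)^{-1/2},\qquad
\bs S=\lambda\min(\bs T,\theta),\qquad
\Lambda=(b_q/\theta)^2,
\]
where the minimum acts on the eigenvalues. Thus $\Lambda=1$ in Case~1 and $\Lambda=\delta^{-1/4}$ in Case~2. Moreover,
\begin{equation}\label{eq:order}
\mathbf 0\preccurlyeq\bs S\preccurlyeq\lambda\bs T,\qquad \bs S^2\preccurlyeq\bs T/\delta,\qquad\lambda^4b_q^2=\Lambda/\delta^2.
\end{equation}

Let $\bs E_j$ be the matrix with rows $\sqrt{\mu_i}\,\bs z_i^{\otimes j}$ for $i\in I$, and let $\bs M_j=\bs E_j\bs E_j^*$. For even $j\ge q$, the matrix $\bs M_j$ is similar to the nonnegative matrix $(\ip{\bs z_i,\bs z_l}^j\mu_l)_{i,l\in I}$, whose row sums are at most $b_q$. Together with~\eqref{eq:proj}, this gives
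\begin{equation}\label{eq:kernel}
\norm{\bs M_j}\le b_q\quad(j\ge q\text{ even}),\qquad
\fro{\bs M_j}^2\le\sum_{i\in I}\mu_iD_{2j}(i)\le m_{2j}\quad(j\ge1).
\end{equation}

\emph{Step 2: Correlation.} In Case~1, $\norm{\bs T}=\norm{\bs M_q}\le\theta$, so $\bs S=\lambda\bs T$. The sum in (i) then equals $\lambda\sum_{i\in I}\mu_iD_{2q}(i)\ge\lambda b_{2q}/8=\delta/8$.

In Case~2, the sum is at least $\trace(\bs S\bs T)$. The trace $\tau$ of $\bs T$ lies in $[2^{-35},1]$, and $\rank\bs T\le n$. The eigenvalues of size at least $\tau/(2n)$ therefore add up to at least $\tau/2$. Hence $\trace(\bs S\bs T)\ge\lambda\tau^2/(4n)=\tau^2\delta/4$. This proves (i).

\emph{Step 3: Slots on one side.} The matrix $\bs\Gamma_{A,\emptyset}(\bs S)$ is the partial trace of $\bs S^2$ over $A^c$. By~\eqref{eq:order} and $\norm{\bs z_i}_2\le1$,
\begin{equation}\label{eq:oneside}
\bs\Gamma_{A,\emptyset}(\bs S)\preccurlyeq\delta^{-1}\sum_{i\in I}\mu_i\,\bs z_i^{\otimes|A|}(\bs z_i^{\otimes|A|})^*.
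\end{equation}
The choices $A=\emptyset$ and $A=\{1\}$ give (ii). The sum in (iii) is at most $\delta^{-1}\sum_{i\in I}\mu_iD_{2q-2}(i)\le b_q/\delta$. This proves (iii), because $b_q\Lambda\le\delta^2$ in Case~1 and $b_q\Lambda=\delta^{21/8}$ in Case~2.

By~\eqref{eq:kernel} and~\eqref{eq:oneside}, $\NN_{\bs S}(A,\emptyset)\le m_{2|A|}/\delta^2$ for nonempty $A$. This is at most $1/\delta$ when $|A|=1$ and at most $1$ when $|A|\ge2$. In view of~\eqref{eq:sym}, properties (iv)--(vi) hold whenever $A$ or $B$ is empty or full.

\emph{Step 4: Slots on both sides.} Suppose that $a=\min\{|A|,q-|A|\}$ and $a'=\min\{|B|,q-|B|\}$ are both positive. As a tensor, $\bs T=\sum_{i\in I}\mu_i\bs z_i^{\otimes2q}$ is fully symmetric. Each of its flattenings along $2a$ slots is $\bs E_{2a}^*\bs E_{2q-2a}$. Since $2q-2a\ge q$,
\[
\NN_{\bs T}(A,A)=\fro{\bs E_{2a}^*\bs M_{2q-2a}\bs E_{2a}}^2\le b_q^2\fro{\bs M_{2a}}^2.
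\]
Lemma~\ref{lem:mono} and~\eqref{eq:order} now give
\[
\NN_{\bs S}(A,B)\le\Lambda\delta^{-2}\fro{\bs M_{2a}}\fro{\bs M_{2a'}}.
\]
Each norm on the right is at most $\sqrt{m_4}\le\delta$. Thus $\NN_{\bs S}(A,B)\le\Lambda\le1/\delta$, which proves (v), (vi), and Case~1 of (iv). In Case~2 of (iv), we have $a\ge2$, so~\eqref{eq:kernel} yields $\fro{\bs M_{2a}}\le\sqrt{b_8}=\delta^{5/4}=\delta/\Lambda$. This completes the proof.
\end{proof}

\subsection{The Change of Measure}

Assume that $m_4\le\delta^2/64$, and take $q$, $\Lambda$, and $\bs S$ from Lemma~\ref{lem:tensor}. Constants that depend on $q$ are absolute because $q\le32$.

Under $\Prob$, let $\bs g_1,\dots,\bs g_q,\bs h_2,\dots,\bs h_q,\bs\zeta$ be independent standard normal vectors in $\HH$. With $\sigma=(2q)^{-1/2}$, the vector
\[
\bs g=\sigma(\bs g_1+\dots+\bs g_q+\bs h_2+\dots+\bs h_q+\bs\zeta)
\]
is standard normal. Fix $\eta\in(0,1/2]$, and put $\bs U=\bs S(\bs g_1\otimes\dots\otimes\bs g_q)\in\HH_0^{\otimes q}$. Let $\bs\Pi$ be the spectral projector of $\bs\Gamma_{\{1\}}(\bs U)$ for the eigenvalues above $1/(2\eta^2)$. Apply $\eta(\Id-\bs\Pi)$ to the first slot of $\bs U$, and call the result $\bs V$. Then $\bs G=\bs\Gamma_{\{1\}}(\bs V)\preccurlyeq\Id/2$.

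Define a new law $\Q$ as follows. The vectors $\bs g_j$ and $\bs h_j$ keep their joint distribution. Given these vectors,
\begin{equation}\label{eq:tilt}
\bs\zeta\sim\mathrm{Normal}\bigl(-\bs V[\cdot,\bs h_2,\dots,\bs h_q],\ \Id-\bs G\bigr).
\end{equation}

\begin{lemma}\label{lem:gain}
We have $\E_\Q\Phi(\bs g)\ge c\eta\delta-C\eta^2\delta$.
\end{lemma}

\begin{proof}
Let $\bs r$ be an independent random vector that equals $\bs r_i$ with probability $\mu_i$. Unconditional expectations in this proof include the average over $\bs r$. The operator $\bs T_2=\E[\bs r^{\otimes2}(\bs r^{\otimes2})^*]$ satisfies $\norm{\bs T_2}\le\fro{\bs T_2}=\sqrt{m_4}\le\delta$.

\emph{Step 1: Expansion in the variance.} Condition on $\bs r$, on $\bs g_1,\dots,\bs g_q$, and on $\bs h_3,\dots,\bs h_q$. Put
\[
x=\sum_{j=1}^q\ip{\bs r,\bs g_j}+\sum_{j=3}^q\ip{\bs r,\bs h_j},\qquad
\bs a=\bs V[\bs r,\cdot,\bs h_3,\dots,\bs h_q].
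\]
Under $\Q$, the variable $\ip{\bs r,\bs h_2+\bs\zeta}$ is conditionally centered and normal, with variance $\norm{\bs r-\bs a}_2^2+1-\bs r^*\bs G\bs r=2+\Delta$, where
\[
\Delta=-2\Delta_1+\Delta_2,\qquad\Delta_1=\ip{\bs r,\bs a},\qquad\Delta_2=\norm{\bs a}_2^2-\bs r^*\bs G\bs r.
\]
For $s\ge-2$, let $\psi(x,s)$ be the mean of $\varphi$ under the normal law with mean $\sigma x$ and variance $\sigma^2(2+s)$. If $\gamma_\nu$ denotes the centered normal density with variance $\nu$, the heat equation gives
\[
\partial_s\psi(x,s)=\sigma^2\bigl(\gamma_{\sigma^2(2+s)}(\sigma x)-\kappa/2\bigr).
\]
The function $w(x)=\partial_s\psi(x,0)$ is bounded, as is each of its derivatives. For $s\ge-1$, the derivative $\partial_s^2\psi$ is uniformly bounded. For $s\in[-2,-1]$, the difference $\psi(x,s)-\psi(x,0)$ is uniformly bounded. Therefore $\psi(x,s)\ge\psi(x,0)+sw(x)-Cs^2$ for all $x$ and all $s\ge-2$. Since $\E\psi(x,0)=\E_\Prob\Phi=0$, we conclude that
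\begin{equation}\label{eq:taylor}
\E_\Q\Phi\ge-2\E[w(x)\Delta_1]+\E[w(x)\Delta_2]-C\E\Delta_1^2-C\E\Delta_2^2.
\end{equation}
The right side does not involve $\bs\zeta$, so it is the same under both laws.

\emph{Step 2: The last three terms.} Suppose that $1\in A$ and $2\le|A|\le q-2$. The matrix $\bs\Gamma_A(\bs V)$ is $\eta^2$ times a compression of $\bs\Gamma_A(\bs U)$. Lemma~\ref{lem:contract} and property (iv) imply
\begin{equation}\label{eq:V}
\E\fro{\bs\Gamma_A(\bs V)}^2\le\eta^4\sum_B2^{|B|}\NN_{\bs S}(A,B)\le3^q\eta^4.
\end{equation}
For nonempty $B\subset\{2,\dots,q\}$, let $e_B$ be the squared norm of $\bs V$ after every slot in $\{1\}\cup B$ is contracted with $\bs r$. For any $j\in B$, we have $e_B\le e_{\{j\}}$, so
\begin{equation}\label{eq:e}
\E e_B\le\E\ip{\bs T_2,\bs\Gamma_{\{1,j\}}(\bs V)}\le C\eta^2\delta.
\end{equation}
In particular, $\E\Delta_1^2=\E e_{\{2\}}\le C\eta^2\delta$.

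Next, set $\xi_j=\ip{\bs r,\bs h_j}$. Given $\bs r$ and $\xi_j$, the mean of $\bs h_j\bs h_j^*$ is $\Id+(\xi_j^2-1)\bs r\bs r^*$. Thus the conditional mean of $\Delta_2$, given $\bs r$, the $\bs g_j$, and the $\xi_j$, equals
\[
\sum_{\emptyset\ne B\subset\{3,\dots,q\}}e_B\prod_{j\in B}(\xi_j^2-1).
\]
The conditioning determines $x$, and the $\xi_j$ are independent of $e_B$. Hence~\eqref{eq:e} gives $|\E[w(x)\Delta_2]|\le C\eta^2\delta$.

Finally, let $\bs V_{\bs r}$ be $\bs V$ with its first slot contracted with $\bs r$. Lemma~\ref{lem:contract}, with $A=\emptyset$, gives
\[
\E\Delta_2^2\le\sum_{\emptyset\ne B\subset\{3,\dots,q\}}2^{|B|}\,\E\fro{\bs\Gamma_B(\bs V_{\bs r})}^2.
\]
The set $B=\{3,\dots,q\}$ gives the same norm as its complement $\{2\}$. We therefore need only consider sets $B\subset\{2,\dots,q\}$ with $1\le|B|\le q-3$. For each of them, $\bs\Gamma_B(\bs V_{\bs r})=\bs L\bs r^{\otimes2}$, where the linear map $\bs L$ has the same entries as $\bs\Gamma_{\{1\}\cup B}(\bs V)$. The average of its squared norm over $\bs r$ is $\trace(\bs L\bs T_2\bs L^*)\le\delta\fro{\bs L}^2$. By~\eqref{eq:V}, $\E\Delta_2^2\le C\eta^4\delta$.

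\emph{Step 3: The first term.} The variable $\Delta_1$ is linear in each of $\bs h_3,\dots,\bs h_q$, and $\bs U$ is linear in each of $\bs g_1,\dots,\bs g_q$. Integrate by parts, first in the $\bs h_j$ and then, for the part without $\bs\Pi$, in the $\bs g_j$:
\begin{align}
\E[w(x)\Delta_1]&=\E\bigl[w^{(q-2)}(x)\,\bs V[\bs r,\dots,\bs r]\bigr]\notag\\
&=\eta\,\E\bigl[w^{(2q-2)}(x)\bigr]\,\E\ip{\bs r^{\otimes q},\bs S\bs r^{\otimes q}}
-\eta\,\E\bigl[w^{(q-2)}(x)\,\bs U[\bs\Pi\bs r,\bs r,\dots,\bs r]\bigr].\label{eq:parts}
\end{align}
For each value of $\bs r$, the variable $\sigma x$ is centered and normal with variance $1-2\sigma^2$. Hence
\[
\E\,w^{(2q-2)}(x)=\sigma^{2q}\gamma_1^{(2q-2)}(0)=\sigma^{2q}(-1)^{q-1}\frac{(2q-3)!!}{\sqrt{2\pi}}.
\]
This number is negative because $q$ is even. By property (i), the first term of~\eqref{eq:parts} is at most $-c\eta\delta$.

To control the other term, recall from (ii) that $\E\bs\Gamma_{\{1\}}(\bs U)\preccurlyeq\Id$. On the range of $\bs\Pi$, the quadratic form of $\bs\Gamma_{\{1\}}(\bs U)-\E\bs\Gamma_{\{1\}}(\bs U)$ is thus at least $1/(2\eta^2)-1\ge1/(4\eta^2)$ at unit vectors. Lemma~\ref{lem:contract} and property (v) yield
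\[
\E\rank\bs\Pi\le16\eta^4\,\E\fro{\bs\Gamma_{\{1\}}(\bs U)-\E\bs\Gamma_{\{1\}}(\bs U)}^2\le C\eta^4\Lambda.
\]
The range of $\bs\Pi$ lies in $\HH_0$, so $\E\norm{\bs\Pi\bs r}_2^2=\E\trace(\bs\Pi\bs\Sigma)\le C\eta^4\Lambda\delta$. Property (iii) says that $\E\norm{\bs U[\cdot,\bs r,\dots,\bs r]}_2^2\le\delta/\Lambda$. By the Cauchy--Schwarz inequality,
\[
\E\bigl|\bs U[\bs\Pi\bs r,\bs r,\dots,\bs r]\bigr|\le C\eta^2\delta.
\]
Therefore $-2\E[w(x)\Delta_1]\ge c\eta\delta-C\eta^3\delta$. Substitute this bound and those of Step~2 into~\eqref{eq:taylor}.
\end{proof}

\subsection{From the Mean to the Tail}

We can now prove that $\Phi\ge c\sqrt{t/n}$ with probability at least $\mathrm e^{-Ct}$ for every $t\in[1,n^{1/3}]$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $\eps=\sqrt{t/n}$, so that $\delta^2\le\eps\le\delta$. If $\sqrt{m_4}\ge\eps/8$, then Proposition~\ref{prop:const} gives the result. Assume from now on that $\sqrt{m_4}<\eps/8$, in which case Lemmas~\ref{lem:tensor} and~\ref{lem:gain} apply. Take $\eta=\eta_0\eps/\delta$ for a sufficiently small absolute constant $\eta_0\le1/2$. For an absolute constant $c_1>0$, we obtain
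\begin{equation}\label{eq:mean}
\E_\Q\Phi\ge3c_1\eps,\qquad\eta^2/\delta=\eta_0^2t\le t.
\end{equation}

Consider the random variables $\fro{\bs U}^2$ and $\norm{\bs U[\cdot,\bs h_2,\dots,\bs h_q]}_2^2$. Each is the squared norm of $\bs S$ after a proper subset of its $2q$ slots is contracted with independent standard normal vectors. By Lemma~\ref{lem:contract} and properties (ii) and (vi), each has mean at most $1/\delta$ and variance at most $C/\delta$. They are polynomials of degree at most $4q$, so~\eqref{eq:hyper} bounds their fourth central moments by $C/\delta^2$.

Let $\Omega$ be the event that both variables are at most $C_2/\delta$. For a sufficiently large absolute constant $C_2$, Markov's inequality gives
\begin{equation}\label{eq:bad}
\Q(\Omega^c)=\Prob(\Omega^c)\le\frac{C\delta^2}{(C_2-1)^4}\le c_1\delta^2\le c_1\eps.
\end{equation}

Write $\bs m$ for the conditional mean in~\eqref{eq:tilt}. On $\Omega$, both $\norm{\bs m}_2^2$ and $\trace\bs G=\fro{\bs V}^2$ are at most $C_2\eta^2/\delta\le C_2t$. Since $\mathbf 0\preccurlyeq\bs G\preccurlyeq\Id/2$, the density $f=\mathrm d\Q/\mathrm d\Prob$ satisfies
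\[
f\le\det(\Id-\bs G)^{-1/2}\exp\bigl(\ip{\bs m,\bs\zeta}-\tfrac12\norm{\bs m}_2^2\bigr)
\le\exp\bigl(\trace\bs G+\ip{\bs m,\bs\zeta}-\tfrac12\norm{\bs m}_2^2\bigr).
\]
Integrating first in $\bs\zeta$, we find that
\[
\E_\Prob[f^4\mathbf 1_\Omega]\le\E_\Prob\bigl[\mathbf 1_\Omega\exp(4\trace\bs G+6\norm{\bs m}_2^2)\bigr]\le\mathrm e^{10C_2t}.
\]

Let $E=\{\Phi>c_1\eps\}$. Because $\Phi\le1$, relations~\eqref{eq:mean} and~\eqref{eq:bad} imply that $\E_\Q[\Phi\mathbf 1_{E\cap\Omega}]\ge c_1\eps$. H\"older's inequality under $\Prob$, together with the bound $\norm{\Phi}_{L_2}\le\sqrt{m_4}\le\eps$ from Proposition~\ref{prop:const}, now gives
\[
c_1\eps\le\norm{f\mathbf 1_\Omega}_{L_4}\,\norm{\Phi}_{L_2}\,\Prob(E)^{1/4}\le\mathrm e^{5C_2t/2}\,\eps\,\Prob(E)^{1/4}.
\]
Therefore $\Prob(E)\ge c_1^4\,\mathrm e^{-10C_2t}\ge\mathrm e^{-Ct}$, as $t\ge1$.
\end{proof}

\end{document}
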